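# Order-Optimal Size of Linear Matrix Exponential Formulas for Pointing Displacement, Smear, and Jitter Covariances

Claude

*Autonomous unpublished manuscript*

## I. Introduction

An optical payload collects light over a finite exposure, and any motion of its line of sight during that time is recorded in the image. The mean of the motion (displacement) shifts the image, its linear trend (smear) draws points into streaks, and the remainder (jitter) blurs them. The covariances of these components parameterize the statistical transfer functions used to check image quality [1]. They depend on the exposure time $T$, so a design study evaluates them over a range of $T$, often for a model with many lightly damped modes.

For a linear system with $n_x$ states and $n_p$ outputs driven by white noise, Bayard [2] obtained the displacement covariance from a matrix exponential of dimension $3n_x$. Seiler, Pittelkau, and Biertümpfel [3] obtained all three covariances from one of dimension $2n_x+5n_p$. Their matrix $M$ does not depend on $T$, and the covariances are read linearly from $e^{MT}$ with coefficients that are powers of $1/T$. We ask how small $M$ can be in any formula of this kind.

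The closest results on approximate formulas come from approximation theory. A function whose second derivative has an integrable Fourier transform can be approximated by $N$ sinusoids with error of order $N^{-5/2}$. This rate is sharp in the uniform norm for periodic functions and integer frequencies [4, 5], and in mean square on a fixed interval for real frequencies [6]. The displacement covariance multiplied by $T^2$ is such a function. However, those results concern one time scale and an absolute error. Their lower bounds do not allow damped or repeated modes, and their approximants need not be covariances of any process.

This Note determines the worst-case dimension, up to factors that depend only on $n_p$, when the exposure times span $L\ge1$ octaves and the tolerance $\varepsilon$ is below an absolute constant. If errors are measured against the total pointing covariance, then the dimension is of order

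$$\min\{n_x,\;L^{3/5}\varepsilon^{-2/5},\;\varepsilon^{-1}\}.$$

We also find the order when errors are measured against the jitter covariance, and it too is bounded independently of $n_x$. In contrast, displacement or smear to a relative error of even 50% can require a dimension proportional to $n_x$. The upper bounds are attained by stable reduced models, to which the algorithm of [3] applies unchanged. The lower bounds allow any complex $M$ that is independent of $T$ and is read linearly, as in Eq. (8). The exponent $2/5$ corresponds to the rate in [4–6]. The dependence on $L$, the relative-error bounds, the realization by a stable model, and the lower bounds for general $M$ are, to our knowledge, new.

Section II defines the class of formulas and states the bounds. Section III constructs the reduced models. Section IV gives three examples that prove the lower bounds. Two supporting calculations are in the Appendix.

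## II. Problem Formulation

### A. System Model

The image motion $p(t)\in\mathbb R^{n_p}$ is the stationary output of

$$\dot x=Ax+Bu,\qquad p=Cx, \tag{1}$$

where $A$ is Hurwitz and $u$ is white noise of unit intensity. The state covariance solves $AP+PA^\top+BB^\top=0$, and the accuracy covariance is $\Sigma_A=CPC^\top$. Following [1, 3], displacement and smear are

$$\bar p=\frac1T\int_0^Tp(t)\,dt,\qquad \bar s=\frac{12}{T^2}\int_0^T\Big(t-\frac T2\Big)p(t)\,dt. \tag{2}$$

Their covariances are $\Sigma_D(T)$ and $\Sigma_S(T)$. The jitter covariance is $\Sigma_J=\Sigma_A-\Sigma_D-\Sigma_S/12$. The subscript $X$ stands for any of $D,S,J$.

Let $R(\tau)$ be the symmetric part of $Ce^{A\tau}PC^\top$. Taking second moments in Eq. (2) gives

$$\Sigma_D=2\int_0^1(1-u)R(Tu)\,du,\qquad \Sigma_S=24\int_0^1(1-3u+2u^3)R(Tu)\,du. \tag{3}$$

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $n_p$, and $a\asymp b$ if also $b\lesssim a$. For symmetric matrices, $\Delta=O(W)$ means $-cW\preceq\Delta\preceq cW$.

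### B. Weighting Functions

Write $R(\tau)=\int_0^\infty\cos(\omega\tau)\Phi(\omega)\,d\omega$, where $\Phi\succeq0$ is the real part of the one-sided power spectral density. Then

$$\Sigma_X(T)=\int_0^\infty w_X(\omega T)\,\Phi(\omega)\,d\omega, \tag{4}$$

with the weighting functions of [1],

$$\begin{aligned}
w_D(x)&=\frac{2(1-\cos x)}{x^2},\\
w_S(x)&=\frac{72(1+\cos x)}{x^2}-\frac{288\sin x}{x^3}+\frac{288(1-\cos x)}{x^4},\\
w_J(x)&=1-w_D(x)-w_S(x)/12.
\end{aligned} \tag{5}$$

By Eq. (3), $w_X(x)=\int_{-1}^1e^{\mathrm ixz}\,d\mu_X(z)$ for a finite even signed measure $\mu_X$. Hence all derivatives of $w_X$ have a common bound. Also $w_X'(x)=O(x^{-2})$ at infinity, so $w_X$ has finite total variation.

The value $w_J(x)$ is the squared $L^2[0,1]$ distance from $e^{\mathrm ixu}$ to the affine functions of $u$, so it is positive for $x>0$. It behaves as $x^4/720$ near zero and tends to one at infinity. Therefore

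$$w_J(x)\asymp\min\{1,x^4\}. \tag{6}$$

Finally, $V(T)=T^2\Sigma_D(T)$ satisfies $V''=2R$ and $V(0)=V'(0)=0$. Two integrations by parts in Eq. (3) yield

$$\Sigma_S(T)=T^{-2}\Big[-36V(T)+144\int_0^1uV(Tu)\,du\Big]. \tag{7}$$

### C. Exponential Formulas and Their Dimension

An *exponential formula of dimension* $N\ge1$ is a real symmetric matrix function

$$\hat\Sigma(T)=\sum_{r=0}^4T^{-r}\big[K_r+\mathcal L_r(e^{MT})\big],\qquad M\in\mathbb C^{N\times N}, \tag{8}$$

where the $K_r$ are matrices and the $\mathcal L_r$ are complex-linear maps. These data and $M$ may depend in any way on the system, the exposure range, and the tolerance. They may not depend on $T$. The method of [3] has this form. So does a sum of several such formulas, with $N$ their total dimension.

Suppose $n_p=1$ and let $f(T)=T^4\hat\Sigma(T)$. By the Cayley–Hamilton theorem, the entries of $e^{MT}$ span a function space of dimension at most $N$. Every translate of $f$ is a combination of these functions and the constant function, multiplied by $1,T,\dots,T^4$. Thus there are continuous $f_i,g_i$ with

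$$f(t+t')=\sum_{i=1}^{5(N+1)}f_i(t)\,g_i(t'). \tag{9}$$

Choose the time unit so that the exposure range is $[1,2^L]$, with $L\ge1$. A formula for $\Sigma_X$ has *tolerance $\varepsilon$ relative to* $\Sigma_Y$ if

$$-\varepsilon\Sigma_Y(T)\preceq\hat\Sigma(T)-\Sigma_X(T)\preceq\varepsilon\Sigma_Y(T),\qquad1\le T\le2^L. \tag{10}$$

Let $N_{X|Y}$ be the least $N$ such that every system (1) with $n_p$ outputs and at most $n_x$ states has such a formula of dimension at most $N$.

**Main result.** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that, for all $n_x\ge1$, $L\ge1$, $0<\varepsilon\le\varepsilon_0$, and each $X\in\{D,S,J\}$,*

$$N_{X|A}\asymp\min\{n_x,\;L^{3/5}\varepsilon^{-2/5},\;\varepsilon^{-1}\}, \tag{11}$$

$$N_{X|J}\asymp\min\{n_x,\;L(\varepsilon\Lambda)^{-2/5}\},\qquad\Lambda=\min\{L,\log_2(1/\varepsilon)\}, \tag{12}$$

$$N_{D|D}\asymp N_{S|S}\asymp n_x. \tag{13}$$

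*In each of Eqs. (11) and (12), one stable model of the stated order has the same $\Sigma_A$ as the given system and meets the tolerance for all three covariances.*

Only the lower bound in Eq. (12) needs a small $\varepsilon_0$. The other bounds are proved for all $\varepsilon\le1/2$.

## III. Reduction of the Matrix Exponential

### A. Exact Block Form

We first remove one copy of $A$ from the matrix in [3] by a standard augmentation [7, 8]. Consider

$$\dot Y_0=AY_0,\quad\dot Y_1=CY_0,\quad\dot Y_2=Y_1,\quad\dot Y_3=Y_2,\quad\dot Y_4=Y_3, \tag{14}$$

with $Y_0(0)=PC^\top$ and the other blocks initially zero. For $1\le r\le4$, define

$$Z_r=T^{-r}\big(Y_r(T)+Y_r(T)^\top\big)=2\int_0^1\frac{(1-u)^{r-1}}{(r-1)!}R(Tu)\,du.$$

Expanding the kernels of Eq. (3) in powers of $1-u$ gives

$$\Sigma_D=Z_2,\qquad\Sigma_S=-36Z_2+144Z_3-144Z_4. \tag{15}$$

This uses one exponential of dimension $n_x+4n_p$ and no inverse of $A$. For the two-output example of [3], the dimension falls from 26 to 16. If inverses are accepted, then

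$$Y_r(T)=CA^{-r}\Big(e^{AT}-\sum_{k<r}\frac{(AT)^k}{k!}\Big)PC^\top \tag{16}$$

gives an exact formula (8) with $M=A$. Hence $N_{X|Y}\le n_x$, and the remaining upper bounds follow once a reduced model is found.

### B. Line Spectra

A *line spectrum* is a list of $n$ pairs $(\omega_k,v_k)$ with $\omega_k>0$ and $v_k\in\mathbb R^{n_p}$. Its covariances are

$$\Sigma_A=\sum_kv_kv_k^\top,\qquad\Sigma_X(T)=\sum_kw_X(\omega_kT)\,v_kv_k^\top. \tag{17}$$

To realize it approximately, add the outputs of the independently driven modes

$$A_k=\begin{bmatrix}-\sigma&\omega_k\\-\omega_k&-\sigma\end{bmatrix},\qquad B_k=\sqrt{2\sigma}\,I_2,\qquad C_k=\begin{bmatrix}v_k&0\end{bmatrix}. \tag{18}$$

For $\sigma>0$ this is a stable system with $2n$ states, $P=I$, and $R(\tau)=e^{-\sigma\tau}\sum_k\cos(\omega_k\tau)v_kv_k^\top$. It has the same $\Sigma_A$. Its other covariances converge to Eq. (17), uniformly on the exposure range, as $\sigma\to0$.

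Conversely, take any system (1). Discard output directions with no motion and change output coordinates so that $\Sigma_A=I$. These operations preserve Eq. (10). Divide the frequency axis into $n_0$ intervals that carry equal shares of $\int\operatorname{tr}\Phi$. On each interval, write $\int\Phi$ as a sum of $n_p$ terms $vv^\top$ and place these lines at one frequency in the interval.

This preserves $\Sigma_A$. For every $T$, it changes $\Sigma_X(T)$ in norm by at most $n_p/n_0$ times the total variation of $w_X$. Taking $n_0\asymp1/\varepsilon$ and then $\sigma$ small proves $N_{X|A}\lesssim1/\varepsilon$.

In these coordinates $\Sigma_J(T)$ is continuous and positive definite on the exposure range. Both conversion errors can therefore be made arbitrarily small relative to either $\Sigma_A$ or $\Sigma_J$. It remains to shorten a line spectrum with arbitrarily many lines.

### C. Removal of Lines

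We remove a fixed fraction of the lines and reweight the rest. Repeated reweighting of this kind is used in graph sparsification [10, 11]. The tool is the partial coloring lemma of Lovett and Meka [9, Theorem 4]:

*If $a_i\in\mathbb R^q$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le q/16$, then some $\chi\in[-1,1]^q$ has at least $q/2$ entries equal to $\pm1$ and satisfies $|a_i^\top\chi|\le c_i\|a_i\|$ for all $i$.*

The lemma is stated in [9] for finitely many constraints and entries arbitrarily close to $\pm1$. Compactness of the cube gives the form above, including countably many constraints. After a change of sign, at least $q/4$ entries equal $-1$.

Let the spectrum have $n$ lines, and set

$$m=\frac n{40L},\qquad\theta=\frac1{256n_p^2},\qquad\Omega_j=2^{j-L}\theta m,\qquad j_*=\lceil L+\log_2(40L)\rceil.$$

Assume $m\ge m_0$, a large constant depending on $n_p$. Band $0$ is $(0,\Omega_1)$, band $j$ is $[\Omega_j,\Omega_{j+1})$ for $0<j<j_*$, and band $j_*$ is $[\Omega_{j_*},\infty)$. There are at most $10L$ bands, and $\Omega_{j_*}\ge\theta n$.

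Collect the bands into $g$ groups, with band $0$ in a group of its own. The other groups depend on the reference $\Sigma_Y$:

- For $Y=A$, all other bands form one group, so $g=2$.
- For $Y=J$, they are divided into runs of $\lfloor\log_2(\theta m)\rfloor$ consecutive bands, the last run possibly shorter. Thus $g\lesssim1+L/\log_2m$.

Within each group, let $Q=\sum v_kv_k^\top$ and $u_k=(Q^{1/2})^+v_k$, where $+$ denotes the pseudoinverse. Then $v_k=Q^{1/2}u_k$, and $\sum\|u_k\|^2\le n_p$ over the group. Call a line *weak* if

$$\|u_k\|^2\le\lambda:=2n_pg/n.$$

At least $n/2$ lines are weak. Call a band *active* if it has at least $m$ weak lines. The inactive bands hold at most $10Lm=n/4$ weak lines, so the active bands hold at least $n/4$.

Consider an active band $j$ with $q$ weak lines, and put $s=\lfloor q/(32n_p^2)\rfloor\ge4\theta q$. Appendix A applies the lemma to these lines. It gives $\chi\in[-1,1]^q$, with at least $q/4$ entries equal to $-1$, such that

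$$\sum_k\chi_k\,\omega_k^{2r}\,v_kv_k^\top=0,\qquad0\le r<s, \tag{19}$$

and, if $j\ge1$,

$$\sum_k\chi_k\frac{2(1-\cos\omega_k\tau)}{\omega_k^2}v_kv_k^\top=O\!\left(\frac{\lambda\sqrt q}{\Omega_j^2}\Big(1+\frac{\Omega_j\tau}q\Big)Q\right),\qquad\tau\ge0. \tag{20}$$

Replace each of these $v_k$ by $\sqrt{1+\chi_k}\,v_k$. Doing so in every active band deletes at least $n/16$ lines. By Eq. (19) with $r=0$, each band keeps its contribution to $\Sigma_A$.

### D. Error of the Reduced Model

Fix $T\in[1,2^L]$. Let $\Delta_j$ be the change in $\Sigma_X(T)$ caused by active band $j$, and let $y_j=\Omega_jT$. Call the band *fast* if $j\ge1$ and $y_j\ge\theta q$, and *slow* otherwise.

The left side of Eq. (20) is the change in $V(\tau)$. For a fast band, Eq. (7) and the definition of $\Sigma_J$ therefore give

$$\Delta_j=O\big(\lambda\sqrt q\,y_j^{-2}(1+y_j/q)\,Q\big)=O\big(\lambda m^{-1/2}y_j^{-1}Q\big).$$

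Moreover $Q=O(\Sigma_Y(T))$. This is immediate for $Y=A$. For $Y=J$, every line in the group has $\omega_kT\ge y_j/(\theta m)\ge1$, so Eq. (6) applies. The numbers $y_j$ double with $j$ and are at least $\theta m$ on fast bands. These bands thus contribute $O(\lambda m^{-3/2}\Sigma_Y)$ in total.

A slow band has $j<j_*$ and $y_j\le\theta q$, so its lines satisfy $\omega_kT\le2y_j\le s/2$. Equation (19) cancels the Taylor polynomial of the even function $w_X$ through degree $2s-1$. For $0\le x\le s/2$ and $s\ge2$, the remainder is at most a constant times

$$\frac{x^{2s}}{(2s)!}\le2^{-s}\min\{1,x^4\}.$$

Consequently, with the sum taken over the weak lines of the band,

$$\Delta_j=O\Big(2^{-4\theta q}\sum_k\min\{1,(\omega_kT)^4\}\,v_kv_k^\top\Big). \tag{21}$$

For $Y=J$, Eq. (6) shows that the slow bands contribute $O(2^{-4\theta m}\Sigma_J)$ in total. For $Y=A$, use $v_kv_k^\top\preceq\lambda\Sigma_A$ and $q2^{-4\theta q}\lesssim q^{-3}\lesssim m^{-2}\min\{1,1/y_j\}$. Then $\Delta_j=O(\lambda m^{-2}\min\{y_j^4,1/y_j\}\Sigma_A)$, and the total is $O(\lambda m^{-2}\Sigma_A)$.

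Since $\lambda\asymp g/(Lm)$, one removal step changes each covariance by $O(\eta_Y(m)\Sigma_Y)$, where

$$\eta_A(m)=\frac{m^{-5/2}}L,\qquad\eta_J(m)=m^{-5/2}\Big(\frac1L+\frac1{\log_2m}\Big). \tag{22}$$

Repeat the step until at most $40Lm_*$ lines remain, where $m_*\ge m_0$. Each value of $m$ used exceeds $m_*$ and is at most $15/16$ of the previous one. The relative errors therefore sum to at most a constant times $\eta_Y(m_*)$. The reference $\Sigma_A$ never changes. If the sum is at most $1/2$, every intermediate $\Sigma_J$ is at most $e^{1/2}$ times the initial one. The total error is then $O(\eta_Y(m_*)\Sigma_Y)$, regardless of the initial number of lines.

Let $c_*$ be a large constant. For $Y=A$ and $\varepsilon L\le1$, take $m_*=c_*(\varepsilon L)^{-2/5}$. If $\varepsilon L>1$, the bound $1/\varepsilon$ of Section III.B is already the smaller one.

For $Y=J$, take $m_*=c_*(\varepsilon\Lambda)^{-2/5}$. Since $\varepsilon\Lambda\le2\sqrt\varepsilon$, we have $m_*\ge\max\{m_0,\varepsilon^{-1/5}\}$, and hence $1/L+1/\log_2m_*\le6/\Lambda$.

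In both cases $\eta_Y(m_*)\lesssim c_*^{-5/2}\varepsilon$. Realizing the remaining lines by Eq. (18) proves the upper bounds in Eqs. (11) and (12).

## IV. Worst-Case Examples

The three examples have one output. They extend to any $n_p$ by appending zero outputs. The first treats exact formulas, the second completes Eqs. (11) and (12), and the third completes Eq. (13).

### A. First-Order Processes

For a first-order process with pole $a<0$ and variance $P$, Eq. (15) with $z=aT$ gives

$$\Sigma_D=\frac{2P}{z^2}(e^z-1-z),\qquad\Sigma_S=\frac{24P}{z^4}\big[(-3z^2+12z-12)e^z+12-3z^2-z^3\big],$$

in agreement with [3]. For each $X$, the function $T^4\Sigma_X$ contains $e^{aT}$ multiplied by a nonzero polynomial.

Now add $n_x$ independent processes of this kind with distinct poles. The functions $T^re^{aT}$ are linearly independent on any interval, so every pole must be an eigenvalue of $M$ in an exact formula. By Eq. (16), the worst-case dimension at $\varepsilon=0$ is exactly $n_x$.

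### B. Harmonic Families

The second example resembles $\nu$ rotors whose speeds differ by factors of eight, each producing $m$ harmonics. Take integers $m\ge2$ and $1\le\nu\le\lceil L/4\rceil$, and a number $\gamma\in[1,2]$. With $h_j=8^j/16$, the lines are

$$\omega_{ja}=\frac{2\pi a}{h_j},\qquad v_{ja}^2=\frac{\gamma^j}m,\qquad0\le j<\nu,\quad m\le a<2m. \tag{23}$$

The bound on $\nu$ ensures $1+16h_j\le2^L$. Realize the lines by Eq. (18), using $2\nu m$ states. For small enough $\sigma$, any formula with tolerance $\varepsilon$ for this system, relative to $\Sigma_A$ or $\Sigma_J$, has tolerance $2\varepsilon$ for the line spectrum. We work with the line spectrum from here on.

Let $F=T^4\Sigma_X$, $E=T^4(\hat\Sigma-\Sigma_X)$, and $d_j=h_j^2\gamma^{j/2}$. Let $\delta$ be the least number such that

$$|E(T)|\le\delta d_j^2\quad\text{for }1\le T\le1+16h_j\text{ and every }j. \tag{24}$$

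Hankel singular values are a classical means of bounding model order; see, for example, [12]. Here a separate Hankel matrix for each family would not suffice, since the same eigenvalues of $M$ might serve several families. We therefore use one matrix that spans all the time scales.

Let $\beta$ be the density of the sum of eight independent variables uniform on $[0,1]$. For a function $f$ on the exposure range, define the $\nu m\times\nu m$ matrix

$$H[f]_{ja,kb}=\frac1{d_jd_k}\iint f(1+h_ju+h_kv)\,e^{-2\pi\mathrm i(au+bv)}\beta(u)\beta(v)\,du\,dv. \tag{25}$$

By Eq. (9), $H[F+E]$ has rank at most $5(N+1)$. Appendix B shows that, for $m$ above an absolute constant, there is a diagonal matrix $H_0$ with

$$|(H_0)_{ja,ja}|\gtrsim m^{-3},\qquad\|H[F]-H_0\|_{\rm F}^2\lesssim\nu m^{-8},\qquad\|H[E]\|_{\rm F}^2\lesssim\nu\delta^2. \tag{26}$$

Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. If $5(N+1)\le\nu m/2$, the Eckart–Young theorem gives

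$$\nu m^{-5}\lesssim\|H[F+E]-H_0\|_{\rm F}^2\lesssim\nu m^{-8}+\nu\delta^2.$$

Hence there are absolute constants $c_1>0$ and $m_1\ge2$, with $m_1$ an integer, such that

$$m\ge m_1\ \text{ and }\ \delta m^{5/2}\le c_1\quad\Longrightarrow\quad N>\frac{\nu m}{10}-1. \tag{27}$$

We next bound $\delta$. For $Y=A$, take $\gamma=1$, so that $\Sigma_A=\nu$. For $Y=J$, take $\gamma=2^{1/\ell}$ with $\ell=\log_2m$. When $T\le1+16h_j\le32h_j$, Eq. (6) gives

$$\Sigma_J(T)\lesssim\sum_{l=0}^{\nu-1}\gamma^l\min\{1,(m8^{j-l})^4\}\lesssim\gamma^j\min\{\nu,\ell\}.$$

Indeed, the terms with $l\le j+\ell$ sum to at most $2\gamma^j\min\{\nu,(1-1/\gamma)^{-1}\}$. The remaining terms have $m8^{j-l}\le4^{j-l}$ and sum to $O(\gamma^j)$. It follows that

$$\delta\lesssim\varepsilon\nu\quad(Y=A),\qquad\delta\lesssim\varepsilon\min\{\nu,\log_2m\}\quad(Y=J). \tag{28}$$

It remains to choose $\nu$ and $m$. Let $N_*$ be the right side of Eq. (11) or (12), and put $n=c_2N_*$ for a small absolute constant $c_2\le1/4$. If $n<40m_1$, the required bound follows from $N\ge1$. Otherwise set

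$$\nu=\min\{\lceil L/4\rceil,\lfloor n/m_1\rfloor\},\qquad m=\lfloor n/\nu\rfloor.$$

Then $m\ge m_1$ and $n/2\le\nu m\le n$, so the system has at most $n_x$ states. There are two cases.

1. If $\nu=\lceil L/4\rceil$, then $\nu\le L$ and $m\le4n/L$. For $Y=A$, this gives $m\le4c_2(\varepsilon L)^{-2/5}$ and $\delta\lesssim\varepsilon L$. For $Y=J$, it gives $m\le4c_2(\varepsilon\Lambda)^{-2/5}\le1/\varepsilon$ and hence $\delta\lesssim\varepsilon\Lambda$. Either way, $\delta m^{5/2}\lesssim c_2^{5/2}$.
2. Otherwise $m\le2m_1$. Then $\delta m^{5/2}\lesssim\varepsilon n\le c_2$ for $Y=A$, and $\delta m^{5/2}\lesssim\varepsilon_0$ for $Y=J$.

For small enough $c_2$ and $\varepsilon_0$, Eq. (27) gives $N>n/20-1\ge n/40$. This proves the lower bounds in Eqs. (11) and (12), for each covariance separately.

### C. Incommensurate Modes

Unlike $w_J$, the functions $w_D$ and $w_S$ have zeros at arbitrarily high frequencies. The last example uses this difference.

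Fix rationally independent positive numbers $\alpha_1,\dots,\alpha_n$. Take lines with $\omega_k=\kappa\alpha_k$ and $v_k=\omega_k$, and let $\kappa\to\infty$. By Eq. (5), uniformly for $1\le T\le2$,

$$T^2\Sigma_D=2\sum_k(1-\cos\omega_kT)+o(1),\qquad T^2\Sigma_S=72\sum_k(1+\cos\omega_kT)+o(1).$$

These relations also hold for the stable system (18), with $\sigma$ chosen small enough for each $\kappa$.

By Kronecker's theorem, the phases $(\omega_kt)_k$, for $t\in[1/2,\,1/2+\kappa^{-1/2}]$, come within $o(1)$ of every point of the torus. For each $z\in\{0,1\}^n$, choose $t_z$ in this interval with phases $\pi z_k+o(1)$ for displacement, or $\pi z_k+\pi/2+o(1)$ for smear. At $T=t_z+t_{z'}$, the covariance is $c_X\,d(z,z')+o(1)$, where $d$ is the Hamming distance, $c_D=4$, and $c_S=144$.

Suppose a formula for $\Sigma_X$ has relative error at most $1/2$ on $[1,2]$. Form the real $2^n\times2^n$ matrix of values $T^4\hat\Sigma(T)/c_X$ at $T=t_z+t_{z'}$. Its rank $r$ is at most $5(N+1)$ by Eq. (9). Its entries lie between $d(z,z')/2-o(1)$ and $3d(z,z')/2+o(1)$.

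We finish with a standard volume bound on rank; compare [13]. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all words. Greedy selection therefore gives at least $e^{n/8}$ words at mutual distance greater than $n/4$. For large $\kappa$, their rows have maximum norm at most $2n$. Two such rows $z,z'$ differ by more than $n/10$ in column $z$.

In the $r$-dimensional row space, the maximum-norm balls of radius $n/20$ about these rows are disjoint and lie in a ball of radius $41n/20$. Thus $e^{n/8}\le41^r$, which gives

$$N\ge\frac n{150}-1. \tag{29}$$

Taking $n=\lfloor n_x/2\rfloor$ and recalling $N\ge1$ proves the lower bounds in Eq. (13).

## V. Conclusion

The worst-case dimension of a matrix exponential for the pointing covariances has been found, up to factors depending on the number of outputs, for small tolerances and formulas of the form (8). An exact formula needs the state dimension. If the tolerance is measured against the accuracy or jitter covariance, every stable system has a stable reduced model whose order does not depend on its number of modes, its bandwidth, or its damping. Families of harmonics show that this order cannot be improved. No such reduction exists in general for the relative error of displacement or smear.

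The constants in the proofs are not optimized, and finding the reduced model is not claimed to cost less than one exact evaluation. The lower bounds do not cover methods that rebuild $M$ for each exposure time or combine entries of $e^{MT}$ nonlinearly.

## Appendix

### A. Choice of the Weights

We derive Eqs. (19) and (20). Impose Eq. (19) entry by entry, with threshold $c_i=0$. These constraints contribute at most $n_p^2s\le q/32$ to the sum in the partial coloring lemma. Nothing more is needed for band $0$.

For $j\ge1$, write $\Omega=\Omega_j$ and fix a position in an $n_p\times n_p$ matrix. Let $a(\tau)\in\mathbb R^q$ list that entry of $2(1-\cos\omega_k\tau)\omega_k^{-2}u_ku_k^\top$ over the weak lines. Since $\omega_k\ge\Omega$,

$$\|a(\tau)\|\le4\lambda\sqrt q\,\Omega^{-2},\qquad\|a(\tau)-a(\tau')\|\le2\lambda\sqrt q\,\Omega^{-1}|\tau-\tau'|.$$

For integers $i\ge1$, define

$$a_{0,i}=a(i/\Omega),\qquad a_{l,i}=a\big(i2^{-l}/\Omega\big)-a\big((i-1)2^{-l}/\Omega\big)\quad(l\ge1).$$

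Then $\|a_{l,i}\|\le4\lambda\sqrt q\,\Omega^{-2}2^{-l}$. Assign the thresholds

$$c_{l,i}=4\big(\ln(128n_p^2)+l+i2^{-l}/q\big)^{1/2}.$$

Over all matrix positions, these constraints contribute

$$\frac1{128}\sum_{l\ge0}e^{-l}\sum_{i\ge1}e^{-i2^{-l}/q}\le\frac q{128}\sum_{l\ge0}(2/e)^l\le\frac q{32}.$$

The lemma therefore applies to both sets of constraints together.

The binary expansion of $\Omega\tau$ expresses $a(\tau)$ as a convergent sum with at most one vector $a_{l,i}$ from each level $l$. Each vector used has $i2^{-l}\le\Omega\tau$. Hence

$$|a(\tau)^\top\chi|\lesssim\frac{\lambda\sqrt q}{\Omega^2}\sum_{l\ge0}2^{-l}\Big(1+l+\frac{\Omega\tau}q\Big)^{1/2}\lesssim\frac{\lambda\sqrt q}{\Omega^2}\Big(1+\frac{\Omega\tau}q\Big).$$

This bounds every entry, and so the norm, of the matrix formed with the $u_k$. Multiplying on both sides by $Q^{1/2}$ gives Eq. (20).

### B. Estimates for the Hankel Matrix

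We derive Eq. (26). The density $\beta$ is supported on $[0,8]$ and has transform

$$\phi(x)=\int\beta(u)e^{\mathrm ixu}\,du=(e^{\mathrm ix}-1)^8x^{-8}.$$

This has zeros of order eight at the nonzero multiples of $2\pi$. Thus

$$\int u^re^{2\pi\mathrm inu}\beta(u)\,du=0,\qquad0\le r\le7,\quad n\in\mathbb Z\setminus\{0\}. \tag{30}$$

For $m\le b<2m$ and $|x|\le\pi m$, we have $|x-2\pi b|\ge\pi m$. The derivatives of $(e^{\mathrm ix}-1)^8$ through order four are $O(|x|^3)$. The product rule then gives

$$|\phi^{(r)}(x-2\pi b)|\lesssim m^{-8}|x|^3,\qquad0\le r\le4,\quad|x|\le\pi m. \tag{31}$$

The matrix (25) is symmetric, so assume $j\ge k$. Its integrand involves only $T\le1+16h_j\le32h_j$. Since $\gamma\le2$,

$$(d_j/d_k)\,8^{-3(j-k)}\le4^{-(j-k)}. \tag{32}$$

**The covariance term.** Consider the line $\omega=2\pi c/h_l$ of family $l$. By Eq. (5),

$$T^4w_X(\omega T)=p_0(T)+p_1(T)e^{\mathrm i\omega T}+\overline{p_1(T)}e^{-\mathrm i\omega T},$$

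where $p_0$ and $p_1$ are polynomials of degree at most four. Here

$$p_1(T)=\xi T^2\omega^{-2}+O(T\omega^{-3}+\omega^{-4}),$$

with $\xi=-1,36,-2$ for $X=D,S,J$, respectively. The contribution of this line to entry $(ja,kb)$ falls into one of three cases.

1. Suppose $l<j$. Then $\omega h_j/(2\pi)$ is an integer of at least $8m$, and so differs from $a$. The integral over $u$ vanishes by Eq. (30).

2. Suppose $l=j=k$. By Eq. (30), the contribution vanishes unless $a=b=c$, in which case only the term $p_1e^{\mathrm i\omega T}$ remains. These contributions define $H_0$. The mean of $T^2$ under $\beta(u)\beta(v)$ is at least $(8h_j)^2$, and $\omega\asymp m/h_j$. For large $m$, the mean of $p_1(T)$ therefore has modulus $\gtrsim h_j^4m^{-2}$. Multiplication by $\gamma^j/(md_j^2)$ gives the first estimate in Eq. (26).

3. Suppose $l\ge j$ and $l>k$. Write $w_X(\omega T)=\int e^{\mathrm i\omega Tz}\,d\mu_X(z)$, and expand $T^4$ in powers of $v$, with coefficients $O(h_j^4)$. Apply Eq. (31) to the integral over $v$, with $x=\omega zh_k$ and $|x|\le4\pi m8^{k-l}\le\pi m$. The contribution is at most a constant times

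$$\frac{\gamma^l}m\,\frac{h_j^4}{d_jd_k}\,m^{-5}\,8^{3(k-l)}.$$

Sum the last bound over the $m$ lines of each family and over $l\ge j$. By Eq. (32), the entry of $H[F]-H_0$ is $O(m^{-5}4^{-(j-k)})$. Each block has $m^2$ entries, so the second estimate in Eq. (26) follows.

**The error term.** By Eq. (30), the functions $e^{2\pi\mathrm i(au+bv)}$ are orthonormal for the probability density $\beta(u)\beta(v)$. Bessel's inequality and Eq. (24) bound the squared Frobenius norm of each diagonal block of $H[E]$ by $\delta^2$.

For $j>k$, put $\rho=8^{k-j}$ and $t=u+\rho v$. Then

$$H[E]_{ja,kb}=\frac1{d_jd_k}\int_0^{16}E(1+h_jt)\,\psi(t)\,dt,$$

where $\psi$ has transform $\phi(x-2\pi a)\,\phi(\rho x-2\pi b)$.

For $|x|\le\pi m/\rho$, Eq. (31) bounds the second factor by $O(m^{-8}\rho^3|x|^3)$, and $\int x^6|\phi(x-2\pi a)|^2\,dx\lesssim m^6$. For $|x|>\pi m/\rho\ge8\pi m$, the first factor is $O(|x|^{-8})$ and the second has modulus at most one. Plancherel's theorem gives $\|\psi\|_{L^2}\lesssim\rho^3m^{-5}$.

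By the Cauchy–Schwarz inequality and Eqs. (24) and (32), the entry is $O(\delta m^{-5}4^{-(j-k)})$. Adding the squared norms of all blocks gives $\|H[E]\|_{\rm F}^2\lesssim\nu\delta^2$, the last estimate in Eq. (26).
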